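\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{The Particle Complexity of Thompson Sampling\\ with Finitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many particles Thompson sampling needs in regular parametric bandits with finitely many actions and a unique optimal action. Particle Thompson sampling (PTS) replaces the posterior by $N$ weighted static particles drawn from the prior. Let $k$ be the number of parameter directions that the optimal action reveals. If exact Thompson sampling is consistent at the true parameter and $N$ is large, then for any $\eta>0$, with high probability, PTS has regret at most $(c^*+\eta)\ln T+O(1+TN^{-2/k})$ at all horizons $T$. The term $TN^{-2/k}$ is unavoidable when a regular alternative parameter mimics the optimal action but prefers another. For Bernoulli bandits with means in $(0,1)$ and the uniform prior, $c^*$ is the Lai--Robbins constant, and the threshold for attaining it in probability is $\sqrt{T/\ln T}$ particles for any fixed number of arms.

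We then show that the polynomial requirement disappears if the weights are slightly tempered and use only about $\ln T$ observations of each action. With suitable tuning, any finite static set containing one sufficiently accurate particle has expected regret at most $(c^*+\eta+o(1))\ln T$. Under a mild condition on the prior, two regenerating particles and a buffer of $O(\ln T\ln\ln T)$ observations attain the constant $c^*$ without tuning.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a bandit problem, a player must learn which action is best from the outcomes of the actions it takes. \emph{Thompson sampling} (TS) \cite{Thompson} draws a parameter from the posterior and takes the action that is best for that parameter. For Bernoulli bandits its regret meets the Lai--Robbins lower bound \cite{LR,KKM}. The rule makes sense for any likelihood, including those in which one action carries information about others, but in most such models the posterior cannot be sampled directly.

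\emph{Particle Thompson sampling} (PTS) draws $N$ particles once and applies Bayes' rule to their weights. Zhou, Hajek, Choi and Walid \cite{ZHCW} studied PTS when no particle equals the true parameter. They showed that two particles can keep reviving each other, or that a wrong particle can lock in, and that either event gives linear regret. As a remedy they proposed \emph{regenerative} PTS (RPTS), which replaces light particles by new ones, and they supported it by simulation. They left two questions open. Does the long-run average regret of PTS with independent random particles vanish as $N\to\infty$, even for two Bernoulli arms? And is there a regeneration strategy with a regret guarantee?

The main contributions of this paper are as follows. All of them concern regular parametric models with finitely many actions and a unique optimal action (Assumption~\ref{as:model}).

\begin{itemize}
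\item We find the number of particles at which PTS has logarithmic regret. It is of order $(T/\ln T)^{k/2}$, where $k$ is the number of parameter directions revealed by the optimal action. The dimension of the parameter does not enter the exponent. The upper bound holds in probability and assumes that exact TS is consistent. The lower bound assumes that a regular alternative parameter mimics the optimal action. This answers the first question, with the sharp rate, for Bernoulli bandits with any number of arms and means in $(0,1)$.

\item We show that the polynomial cost comes from giving the particles more data than they can resolve. If the weights are tempered and the data from each action are capped at a large multiple of $\ln t$, then a fixed, sufficiently fine set of static particles has logarithmic \emph{expected} regret for all time. For Bernoulli bandits the constant can be made arbitrarily close to the Lai--Robbins constant.

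\item We prove the same guarantee for every regeneration rule that meets a coverage condition, when new particles are weighted by replaying the capped data. If the prior is not too thin at the true parameter, two particles at a time attain the limiting constant with no tuning. This answers the second question.
\end{itemize}

Section~\ref{sec:related} discusses related work and Section~\ref{sec:setup} gives the setup. Section~\ref{sec:pts} analyzes PTS. Section~\ref{sec:capped} introduces capped PTS, and Section~\ref{sec:app} applies the results to Bernoulli and max-Bernoulli bandits. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

The lower bound for separable arms is due to \cite{LR} and, for multi-parameter families, \cite{BK}. Regret bounds for exact TS include \cite{AG,KKM,RVR}. In structured problems TS need not attain the best possible constant \cite{LS}, and we do not claim that its particle versions do.

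Particle approximations of TS are used in \cite{GMM,Kawale,UW}. The closest analysis is \cite{ZHCW}. For two Bernoulli arms, and conditionally on a convergence conjecture, it shows that with high probability the limiting average regret is either $O(N^{-1/3})$ or nearly maximal. The second case is not excluded there. The work \cite{DCQ} classifies the posterior dynamics for two misspecified models and gives sufficient conditions for ergodicity or transience with more models. Our proofs do not require the weights or the action frequencies to converge.

\cite{GMM} proves a high-probability logarithmic bound for TS in general bandits, assuming a finitely supported prior with an atom at the true parameter. Our constant $c^*$ is modeled on the path optimization problem in that paper. We do not assume such an atom, and our bounds for capped PTS hold in expectation.

Among other approximations, ensemble sampling \cite{LVR} has guarantees in linear bandits with an ensemble of size $O(d\ln T)$ \cite{JAS}, and Langevin TS has logarithmic regret under log-concavity assumptions \cite{Mazumdar}. A small constant error in the posterior can cause linear regret \cite{Phan}. MINTS \cite{Wang} uses a profile likelihood, computed by optimization, and attains the Gaussian Lai--Robbins constant almost surely.

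Both ingredients of capped PTS have precedents. \cite{BRC} shows that a subsampling algorithm for separable one-parameter exponential families stays asymptotically optimal if it stores $\omega(\ln t)$ rewards per arm. \cite{ZHFG} discards uninformative data to make an optimistic linear bandit algorithm tolerate misspecification. Tempered TS is studied in \cite{JPBM}, and we use tempering to avoid the heavy regret tails described in \cite{FG}.

Our likelihood estimates adapt the bracketing and prior-mass arguments of \cite{WS,GGV} to adaptively collected data. The exponent $k/2$ is the one suggested by the sample size needed for importance sampling \cite{CD}. That heuristic says nothing about the period after the weights degenerate, which Theorem~\ref{thm:pts} also covers.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Stochastic bandit problem}

Let $\calA$ be a set of $m\ge2$ actions and let $\Theta\subset\mathbb{R}^d$ be a compact parameter space. Under parameter $\theta$, action $a$ produces an observation $Y$ with law $P_\theta(\cdot|a)$ and density $p_\theta(y|a)$ with respect to a fixed $\sigma$-finite measure $\nu$. The reward is a known function $R(Y)$, with mean $\mu_\theta(a)$. Let $A(\theta)$ be a measurably chosen maximizer of $\mu_\theta$.

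At step $t$ the player takes $A_t$ and observes $Y_t\sim P_{\theta^*}(\cdot|A_t)$, where $\theta^*\in\Theta$ is fixed and unknown. Write
\[
a^*=A(\theta^*),\qquad \Delta_a=\mu_{\theta^*}(a^*)-\mu_{\theta^*}(a),\qquad \Reg_T=\sum_{t=1}^T\Delta_{A_t}.
\]
We use $\E_a$ for expectation over $Y\sim P_{\theta^*}(\cdot|a)$.

\begin{assumption}[Regular model]\label{as:model}\leavevmode
\begin{itemize}
\item[(a)] Each $\mu_\theta(a)$ is continuous in $\theta$, and $\Delta_a>0$ for $a\ne a^*$.
\item[(b)] There is a finite function $F\ge0$ with $\bar F=\int F\,d\nu<\infty$ such that $|p_\theta(y|a)-p_{\theta'}(y|a)|\le F(y)\|\theta-\theta'\|$ for all $\theta,\theta',y,a$.
\item[(c)] There are a finite function $G\ge0$ and $\lambda_0>0$ with $\max_a\E_ae^{\lambda_0G(Y)}<\infty$ such that $p_\theta(y|a)\ge p_{\theta^*}(y|a)e^{-G(y)\|\theta-\theta^*\|}$ for all $y,a$ and all $\theta$ in a neighborhood of $\theta^*$.
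\end{itemize}
\end{assumption}

No conjugacy, log-concavity, identifiability or independence across actions is assumed. The first two examples below are those of \cite{ZHCW}.

\begin{example}[Bernoulli bandit]\label{ex:bern}
Here $\Theta=[0,1]^K$, the actions are $1,\dots,K$, and the observation and reward are $Y\sim\mathrm{Bernoulli}(\theta_a)$.
\end{example}

\begin{example}[Max-Bernoulli bandit]\label{ex:max}
Here $\Theta=[0,1]^K$, and an action is a set $a$ of $M<K$ arms. These arms produce independent variables $X_i\sim\mathrm{Bernoulli}(\theta_i)$. The observation and reward are $\max_{i\in a}X_i$.
\end{example}

\begin{example}[Max-Bernoulli bandit with per-arm feedback]\label{ex:semi}
The reward is as in Example~\ref{ex:max}, but the player observes all of $(X_i)_{i\in a}$.
\end{example}

We measure the fit of $\theta$ on action $a$ by the squared Hellinger distance, the KL divergence and the R\'enyi divergence of order two:
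\[
h_a(\theta)=2-2\,\E_a\sqrt{\frac{p_\theta(Y|a)}{p_{\theta^*}(Y|a)}},\qquad
\KL_a(\theta)=\E_a\ln\frac{p_{\theta^*}(Y|a)}{p_\theta(Y|a)},\qquad
\chi_a(\theta)=\ln\E_a\frac{p_{\theta^*}(Y|a)}{p_\theta(Y|a)}.
\]

\subsection{Particle Thompson sampling (PTS)}

Let $\pi$ be a prior on $\Theta$. At step $t$, exact TS draws $\theta_t$ from the posterior and plays $A(\theta_t)$. PTS first draws particles $\theta^{(1)},\dots,\theta^{(N)}$ independently from $\pi$. At step $t$ it sets $\theta_t=\theta^{(i)}$ with probability proportional to $\prod_{s<t}p_{\theta^{(i)}}(Y_s|A_s)$ and plays $A(\theta_t)$. Here and below, the choice is uniform if all weights vanish. Probabilities include the randomness of the particles.

\subsection{The regret constant}

For $a\ne a^*$, let $\Theta_a$ be the compact set of parameters for which $a$ is an optimal action. Let
\[
\Lambda_a=\{\theta\in\Theta_a:\ P_\theta(\cdot|a^*)=P_{\theta^*}(\cdot|a^*)\}.
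\]
Playing $a^*$ never refutes a parameter in $\Lambda_a$.

\begin{definition}[Regret constant]\label{def:c}
A vector $x=(x_a)_{a\ne a^*}\ge0$ is \emph{feasible} if the suboptimal actions have a total order $\preceq$ such that, for each $a$ with $x_a>0$, some $\theta\in\Lambda_a$ satisfies
\[
\sum_{b\preceq a}x_b\,\KL_b(\theta)\le1,
\]
with $0\cdot\infty=0$. Let $c^*$ be the supremum of $\sum_a\Delta_ax_a$ over feasible $x$.
\end{definition}

Following \cite{GMM}, one can read $x_a\ln T$ as the number of plays of $a$, and $\preceq$ as the order in which the actions are abandoned. Keeping only the term $b=a$ gives
\begin{equation}\label{eq:bk}
c^*\le\sum_{a\ne a^*}\frac{\Delta_a}{\inf_{\theta\in\Lambda_a}\KL_a(\theta)}.
\end{equation}
For separable arms, the right side is the Burnetas--Katehakis lower bound \cite{BK}, provided each infimum is unchanged when $a$ is required to be strictly better than $a^*$. When the actions share information, $c^*$ can be smaller than the right side.

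\section{A Regret Analysis of PTS}\label{sec:pts}

The number of particles that PTS needs depends on how much prior mass fits the optimal action.

\begin{definition}[Thick point]
A point $\theta'\in\Theta$ is \emph{$k$-thick} if, for every neighborhood $U$ of $\theta'$, there is $c>0$ such that $\pi\{\theta\in U:\chi_{a^*}(\theta)\le r^2\}\ge cr^k$ for all $r\in(0,1]$.
\end{definition}

\begin{assumption}[The optimal action reveals $k$ directions]\label{as:k}
There are $k\ge1$ and $C<\infty$ such that $\theta^*$ is $k$-thick and $\pi\{\theta:h_{a^*}(\theta)\le r^2\}\le Cr^k$ for all $r>0$.
\end{assumption}

In the examples, $k$ is the rank of the Fisher information of one observation of $a^*$. It can equal one however large $d$ is.

\begin{theorem}[Regret of PTS]\label{thm:pts}
Suppose Assumptions~\ref{as:model} and~\ref{as:k} hold.
\begin{itemize}
\item[(a)] Suppose exact TS with prior $\pi$ is consistent at $\theta^*$, in the weak sense that its regret satisfies $\liminf_{T}\E[\Reg_T]/T=0$. For all $\eta,\delta>0$ there are $B$ and $N_0$ such that, for each $N\ge N_0$, with probability at least $1-\delta$, PTS satisfies
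\[
\Reg_T\le(c^*+\eta)\ln T+B\bigl(1+TN^{-2/k}\bigr)\qquad\text{for all }T\ge1.
\]
\item[(b)] Suppose there is a $k$-thick point $\theta'$ for which $a^*$ is not optimal and near which every $\chi_a$ is bounded. There are $b>0$, $B$ and $N_0$ such that, for each $N\ge N_0$, with probability at least $b$, PTS satisfies
\[
\Reg_T\ge b\,TN^{-2/k}\qquad\text{for all }T\ge BN^{2/k}\ln N.
\]
\end{itemize}
\end{theorem}

For bounded rewards, the consistency hypothesis in (a) holds for $\pi$-almost every $\theta^*$. Indeed, with rewards in $[0,1]$ the Bayesian regret of exact TS is at most $\sqrt{mT\ln(m)/2}$ \cite{RVR}, and Fatou's lemma applies.

The intuition is as follows. At time $t$ the posterior has width $t^{-1/2}$ in $k$ directions. The other directions have been observed only $O(\ln t)$ times and remain wide. So $N$ particles resolve the posterior until $t\approx N^{2/k}$. After that, the best particles differ in fit by about $N^{-2/k}$ per step. A wrong particle with this advantage must be held down by suboptimal plays at the same rate, which is the counter-reinforcing effect of \cite{ZHCW}. Part (a) says that, with high probability, nothing worse ever happens.

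\begin{corollary}[Particle threshold]\label{cor:threshold}
Suppose all the hypotheses of Theorem~\ref{thm:pts} hold, and run PTS to horizon $T$ with $N=N(T)\to\infty$ particles.
\begin{itemize}
\item[(a)] If $N/(T/\ln T)^{k/2}\to\infty$, then $\Pr\{\Reg_T\le(c^*+\eta)\ln T\}\to1$ for every $\eta>0$.
\item[(b)] If $N/(T/\ln T)^{k/2}\to0$, then $\liminf_T\Pr\{\Reg_T>C\ln T\}\ge b$ for every $C$. In particular, $\E[\Reg_T]/\ln T\to\infty$.
\end{itemize}
\end{corollary}

Theorem~\ref{thm:pts} and Corollary~\ref{cor:threshold} are proved in Appendix~\ref{app:pts}.

\section{Capped Particle Thompson Sampling}\label{sec:capped}

The loss in Theorem~\ref{thm:pts}(b) arises because tiny differences in fit on $a^*$ are multiplied by nearly $t$ observations. Far fewer observations suffice to recognize $a^*$. Algorithm~\ref{alg:capped} therefore admits only about $\Gamma_t\ln t$ observations of each action into a buffer $\calD$. It also raises the likelihood to a power slightly below one, which shortens the recovery from an unlucky start.

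\begin{algorithm}[h]
\caption{Capped PTS}\label{alg:capped}
\textbf{Parameters}: nondecreasing $\Gamma_t\ge1$, nonincreasing $\kappa_t\in(0,1/2]$, a regeneration rule\\
\textbf{Initialization}: $\calD\gets$ empty list
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Obtain a nonempty finite particle set $\calP_t\subset\Theta$ from the regeneration rule
\State Let $\calL_t(\theta)=\prod_{(a,y)\in\calD}p_\theta(y|a)$
\State Draw $\theta_t$ from $\calP_t$ with probability proportional to $\calL_t(\theta)^{1-\kappa_t}$
\State Play $A_t=A(\theta_t)$ and observe $Y_t$
\If{$\calD$ holds fewer than $\Gamma_t\ln t$ observations of $A_t$}
\State Append $(A_t,Y_t)$ to $\calD$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The regeneration rule may use the entire past and fresh randomness. RPTS gives new particles a preset weight, whereas here they get the weight they would have had if they had always been present. We need only the following property of the rule.

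\begin{assumption}[Coverage]\label{as:cover}
There are a nondecreasing sequence $N_t$ and radii $r_t>0$, both deterministic, for which the following hold with $U_t=\{\theta\in\Theta:\|\theta-\theta^*\|\le r_t\}$.
\begin{itemize}
\item[(a)] For all large $t$, we have $|\calP_t|\le N_t$, and $\calP_t$ meets $U_t$ with conditional probability at least $1/N_t$ given the first $t-1$ steps.
\item[(b)] $\sum_t\Pr\{\max_{\calP_t}\calL_t<\inf_{U_t}\calL_t\}<\infty$.
\item[(c)] $\ln(N_t\Gamma_t\ln t)=o(\kappa_t\ln t)$.
\end{itemize}
\end{assumption}

Part (a) says that accurate particles are proposed often enough, and part (b) says that some particle nearly always fits the buffer well. The other particles may be placed arbitrarily.

\begin{theorem}[Regret of capped PTS]\label{thm:capped}
Suppose Assumption~\ref{as:model} holds, and let $\eta>0$. There are $\bar\kappa,\bar\Gamma,\bar r>0$, depending only on the model, $\theta^*$ and $\eta$, with the following property. If Algorithm~\ref{alg:capped} satisfies Assumption~\ref{as:cover} and, for all large $t$,
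\begin{equation}\label{eq:tuning}
\kappa_t\le\bar\kappa,\qquad\Gamma_t\ge\bar\Gamma,\qquad r_t\le\bar r\,\kappa_{2t}/\Gamma_{2t},
\end{equation}
then
\[
\limsup_{T\to\infty}\frac{\E[\Reg_T]}{\ln T}\le c^*+\eta.
\]
\end{theorem}

The first consequence is that logarithmic regret does not require regeneration.

\begin{corollary}[Finitely many static particles]\label{cor:static}
Suppose Assumption~\ref{as:model} holds, and let $\eta>0$. Run Algorithm~\ref{alg:capped} with constants $\kappa\le\bar\kappa$ and $\Gamma\ge\bar\Gamma$, and with any fixed finite particle set that has a point within $\bar r\kappa/\Gamma$ of $\theta^*$. Then $\limsup_T\E[\Reg_T]/\ln T\le c^*+\eta$.

If $\theta^*$ is in the support of $\pi$, then $N$ independent draws from $\pi$ form such a set with probability at least $1-e^{-cN}$, where $c>0$ does not depend on $N$.
\end{corollary}

In this case no observation needs to be stored. An admitted observation multiplies each weight by $p_\theta(Y_t|A_t)^{1-\kappa}$, so the algorithm is tempered PTS with a clock and one counter per action. By Theorem~\ref{thm:pts}(b), under its hypotheses, ordinary PTS has linear expected regret for every large fixed $N$.

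The required accuracy and cap in Corollary~\ref{cor:static} depend on $\theta^*$. Regeneration removes this dependence. The following \emph{two-particle rule} keeps one survivor, initially arbitrary, and does three things at step $t$.
\begin{enumerate}
\item If $t$ is a power of two or the buffer changed at step $t-1$, run a \emph{search}: draw $\lceil\ln^2t\rceil$ points from $\pi$ one at a time, replacing the survivor by any point with larger $\calL_t$.
\item Let $\calP_t$ consist of the survivor and one new draw from $\pi$.
\item After $\theta_t$ has been drawn, keep the particle of $\calP_t$ with the largest $\calL_t$ as the survivor.
\end{enumerate}

\begin{corollary}[Two regenerating particles]\label{cor:two}
Suppose Assumption~\ref{as:model} holds and, for some $D<\infty$, $\pi\{\|\theta-\theta^*\|\le r\}\ge r^D$ for all small $r$. Run Algorithm~\ref{alg:capped} with the two-particle rule and $\Gamma_t=1/\kappa_t=\max\{2,\ln\ln(t+2)\}$. Then
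\[
\limsup_{T\to\infty}\frac{\E[\Reg_T]}{\ln T}\le c^*.
\]
The same holds if a bounded number of further particles, generated in any way, are added to each $\calP_t$.
\end{corollary}

This algorithm accesses the model only by sampling $\pi$, evaluating likelihoods and computing $A(\theta)$. By time $T$ it has stored $O(m\ln T\ln\ln T)$ observations, and the number of searches is of the same order. The last sentence of the corollary allows the Gaussian regeneration near the survivors that RPTS uses.

Theorem~\ref{thm:capped} and its corollaries are proved in Appendix~\ref{app:capped}.

\section{Application to Bernoulli and Max-Bernoulli Bandits}\label{sec:app}

We now check the hypotheses in the examples. Write $\mathrm{kl}(x,y)$ for the KL divergence between Bernoulli laws with means $x$ and $y$.

\begin{proposition}\label{prop:examples}
In Examples~\ref{ex:bern}--\ref{ex:semi}, let $\pi$ be uniform and let $\theta^*\in(0,1)^K$ have a unique optimal action.
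\begin{itemize}
\item[(a)] The hypotheses of Theorem~\ref{thm:pts}(b) and Corollary~\ref{cor:two} hold, with $k=1$ in Examples~\ref{ex:bern} and~\ref{ex:max} and $k=M$ in Example~\ref{ex:semi}. Those of Theorem~\ref{thm:pts}(a) hold for every such $\theta^*$ in Example~\ref{ex:bern}, and for almost every $\theta^*$ in the other two.
\item[(b)] In Example~\ref{ex:bern}, $c^*$ is the Lai--Robbins constant $\sum_{a\ne a^*}\Delta_a/\mathrm{kl}(\theta^*_a,\theta^*_{a^*})$.
\item[(c)] In Example~\ref{ex:max}, suppose $\max_i\theta_i^*\le\bar\theta<1$ and $\min_{a\ne a^*}\Delta_a\ge\Delta>0$. Then $c^*\le CK\ln K$, where $C$ depends only on $M$, $\bar\theta$ and $\Delta$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. We note three consequences.

First, for these Bernoulli bandits PTS satisfies $\limsup_T\Reg_T/T\le B/N^2$ with probability at least $1-\delta$ when $N$ is large, and the order $N^{-2}$ is sharp. Thus PTS is probably approximately consistent, as \cite[Appendix B.4]{ZHCW} anticipated for two arms. The threshold for attaining the Lai--Robbins constant in probability is $\sqrt{T/\ln T}$ for every fixed $K$. Covering $\Theta$ at resolution $T^{-1/2}$ would take order $T^{K/2}$ particles.

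Second, richer feedback can make PTS worse. Examples~\ref{ex:max} and~\ref{ex:semi} have the same rewards, but showing the player the individual arms raises the threshold from $(T/\ln T)^{1/2}$ to $(T/\ln T)^{M/2}$. The particle counts in Corollaries~\ref{cor:static} and~\ref{cor:two} do not grow with $T$ in either example.

Third, the particle algorithms keep the ability of TS to share information across actions. The bound in (c) is nearly linear in $K$, although there are $\binom KM$ actions. The corresponding bound in \cite{GMM} grows like $\binom{K-1}{M}$.

\section{Conclusions and Future Work}\label{sec:conclusion}

Under the hypotheses of Theorem~\ref{thm:pts}, PTS needs order $(T/\ln T)^{k/2}$ particles for logarithmic regret, where $k$ counts the directions revealed by the optimal action. Tempering the weights and capping the data make the number independent of the horizon. With regeneration and a small buffer, two particles at a time suffice.

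Several problems remain. Our results are asymptotic for a fixed model, and the constants and lower-order terms can grow exponentially or faster with the dimension and the inverse gaps. The upper bound for ordinary PTS holds in probability; a bound in expectation would require the rate at which the lock-in probability vanishes. We have not analyzed infinite action sets, or RPTS with the preset weights of \cite{ZHCW}.

\begin{thebibliography}{99}\small
\bibitem{AG} S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{COLT}, 2012.
\bibitem{BRC} D. Baudry, Y. Russac and O. Capp\'e. On limited-memory subsampling strategies for bandits. \emph{ICML}, 2021.
\bibitem{BK} A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.}, 17, 1996.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
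\bibitem{DCQ} X. Dai, D. Chen and Y. Qian. Dynamic decision-making under model misspecification: a stochastic stability approach. arXiv:2602.17086, 2026.
\bibitem{FG} L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem{GGV} S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28, 2000.
\bibitem{GMM} A. Gopalan, S. Mannor and Y. Mansour. Thompson sampling for complex online problems. \emph{ICML}, 2014.
\bibitem{JPBM} P. Jaiswal, D. Pati, A. Bhattacharya and B. Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349, 2023.
\bibitem{JAS} D. Janz, A. Akhavan and C. Szepesv\'ari. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
\bibitem{KKM} E. Kaufmann, N. Korda and R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. \emph{ALT}, 2012.
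\bibitem{Kawale} J. Kawale, H. Bui, B. Kveton, L. Tran-Thanh and S. Chawla. Efficient Thompson sampling for online matrix-factorization recommendation. \emph{NIPS}, 2015.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem{LVR} X. Lu and B. Van Roy. Ensemble sampling. \emph{NIPS}, 2017.
\bibitem{Mazumdar} E. Mazumdar, A. Pacchiano, Y.-A. Ma, M. Jordan and P. Bartlett. On approximate Thompson sampling with Langevin algorithms. \emph{ICML}, 2020.
\bibitem{Phan} M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling and approximate inference. \emph{NeurIPS}, 2019.
\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
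\bibitem{Thompson} W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem{UW} I. Urteaga and C. Wiggins. Sequential Monte Carlo bandits. arXiv:1808.02933, 2018.
\bibitem{Wang} K. Wang. MINTS: Minimalist Thompson sampling. arXiv:2606.01655, 2026.
\bibitem{WS} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23, 1995.
\bibitem{ZHFG} W. Zhang, J. He, Z. Fan and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. \emph{ICML}, 2023.
\bibitem{ZHCW} Z. Zhou, B. Hajek, N. Choi and A. Walid. Regenerative particle Thompson sampling. arXiv:2203.08082, 2022.
\end{thebibliography}

\appendix

\section{Two Lemmas Used in Both Analyses}\label{app:lemmas}

Assumption~\ref{as:model} holds throughout. Let $\calF_t$ contain everything up to the end of step $t$, including any initial particles. We repeatedly use Ville's inequality: a nonnegative supermartingale $W$ satisfies $\Pr\{\sup_tW_t\ge x\}\le\E[W_0]/x$.

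For $\lambda\in(0,1]$ define
\[
h_a^\lambda(\theta)=\frac1\lambda\left(1-\E_a\Bigl(\frac{p_\theta(Y|a)}{p_{\theta^*}(Y|a)}\Bigr)^\lambda\right)\in[0,1/\lambda],
\]
so that $h_a^{1/2}=h_a$. As $\lambda\downarrow0$, the quantity $(1-z^\lambda)/\lambda$ increases to $-\ln z$. Hence $h_a^\lambda(\theta)$ increases to $\KL_a(\theta)$. Assumption~\ref{as:model}(b), subadditivity of $z^\lambda$ and Jensen's inequality give
\begin{equation}\label{eq:holder}
\lambda\,|h_a^\lambda(\theta)-h_a^\lambda(\theta')|\le(\bar F\|\theta-\theta'\|)^\lambda.
\end{equation}
If $h_a(\theta)=h_{a^*}(\theta)=0$ with $a\ne a^*$, then $\mu_\theta(a)<\mu_\theta(a^*)$, so $\theta\notin\Theta_a$. By compactness there is $c_0\in(0,1]$ with
\begin{equation}\label{eq:sep}
h_a(\theta)+h_{a^*}(\theta)\ge c_0\qquad\text{for all }a\ne a^*\text{ and }\theta\in\Theta_a.
\end{equation}
In particular, \eqref{eq:bk} shows that $c^*<\infty$.

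Consider any algorithm, together with any rule that decides from the past and $A_t$, before seeing $Y_t$, whether step $t$ is \emph{admitted}. Let $S_t(a)$ count the admitted plays of $a$ up to step $t$. Write $|S_t|=\sum_aS_t(a)$ and $\ip{S_t,h^\lambda(\theta)}=\sum_aS_t(a)h^\lambda_a(\theta)$, and let
\[
L_t(\theta)=\prod_{s\le t\text{ admitted}}\frac{p_\theta(Y_s|A_s)}{p_{\theta^*}(Y_s|A_s)}.
\]

\begin{lemma}[Uniform likelihood bound]\label{lem:unif}
Fix $\lambda\in(0,1]$. The constants below do not depend on the algorithm or the admission rule.
\begin{itemize}
\item[(a)] There is $C$ such that, for all $n\ge1$ and $x\ge0$,
\[
\Pr\bigl\{\exists\,t,\theta:\ |S_t|\le n,\ \ln L_t(\theta)>x-\ip{S_t,h^\lambda(\theta)}\bigr\}\le Cn^{d/\lambda}e^{-\lambda x}.
\]
\item[(b)] For every $\delta>0$ there is $B$ such that, with probability at least $1-\delta$,
\[
L_t(\theta)\le B(1+|S_t|)^{(d+\lambda)/\lambda^2}e^{-\ip{S_t,h^\lambda(\theta)}}\qquad\text{for all }t,\theta.
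\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=n^{-1/\lambda}$, and take an $r$-net of $\Theta$ with $O(n^{d/\lambda})$ points. For a net point $\xi$, put $q(y,a)=(p_\xi(y|a)+rF(y))/p_{\theta^*}(y|a)$. As in \eqref{eq:holder},
\[
\E_a\,q(Y,a)^\lambda\le1-\lambda h_a^\lambda(\xi)+\bar F^\lambda/n.
\]
Therefore
\[
W_t=\exp\bigl(\lambda\ip{S_t,h^\lambda(\xi)}-|S_t|\bar F^\lambda/n\bigr)\prod_{s\le t\text{ admitted}}q(Y_s,A_s)^\lambda
\]
is a supermartingale with $W_0=1$. If $\|\theta-\xi\|\le r$ and $|S_t|\le n$, then Assumption~\ref{as:model}(b) and \eqref{eq:holder} give
\[
L_t(\theta)^\lambda e^{\lambda\ip{S_t,h^\lambda(\theta)}}\le e^{2\bar F^\lambda}W_t.
\]
Ville's inequality and a union bound over the net prove (a).

For (b), apply (a) with $n=2^j$ and $x=x_0+j(d+\lambda)\lambda^{-2}\ln2$ for each $j\ge0$. The failure probabilities sum to at most $2Ce^{-\lambda x_0}$. At time $t$ use the smallest $j$ with $2^j\ge|S_t|$, which satisfies $2^j\le2(1+|S_t|)$.
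\end{proof}

The next lemma is deterministic. It bounds the regret of a sequence of plays, each of which is recommended by a parameter that the earlier plays have not refuted.

\begin{lemma}[Cost of unrefuted plays]\label{lem:path}
For every $\eta>0$ there are $\lambda\in(0,1/2]$ and $\gamma\in(0,c_0/2]$ with the following property. Let $u\ge0$, and let $b_1,\dots,b_n$ be suboptimal actions. Suppose that for each $i$ some $\theta\in\Theta_{b_i}$ satisfies
\[
h_{a^*}(\theta)\le\gamma\qquad\text{and}\qquad\sum_{j<i}h^\lambda_{b_j}(\theta)\le u.
\]
Then $\sum_i\Delta_{b_i}\le(c^*+\eta)(u+1/\lambda)$.
\end{lemma}

\begin{proof}
Let $x_a$ be the number of occurrences of $a$, divided by $u+1/\lambda$. Order the actions by their last occurrence, placing absent actions anywhere. Apply the hypothesis at the last occurrence of $a$, and use $h_a^\lambda\le1/\lambda$. For each $a$ with $x_a>0$ this gives $\theta^a\in\Theta_a$ with
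\begin{equation}\label{eq:relaxed}
h_{a^*}(\theta^a)\le\gamma,\qquad\sum_{b\preceq a}x_bh_b^\lambda(\theta^a)\le1.
\end{equation}
By \eqref{eq:sep}, $h_a^\lambda(\theta^a)\ge h_a(\theta^a)\ge c_0/2$. Hence $x_a\le2/c_0$.

Suppose the lemma fails. Then along a sequence $\lambda=\gamma\to0$ there are solutions of \eqref{eq:relaxed} with $\sum_a\Delta_ax_a>c^*+\eta$. Pass to a subsequence on which the order and the support of $x$ are constant and $x$ and all the $\theta^a$ converge. The limits satisfy $\theta^a\in\Lambda_a$. By monotonicity in $\lambda$ and \eqref{eq:holder}, they satisfy the second inequality of \eqref{eq:relaxed} for every fixed $\lambda>0$. Letting $\lambda\downarrow0$ shows that the limiting $x$ is feasible. This contradicts $\sum_a\Delta_ax_a\ge c^*+\eta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:pts} and Corollary~\ref{cor:threshold}}\label{app:pts}

In this section every step is admitted. Let $n_t(a)$ be the number of plays of $a$ up to step $t$, and let $n_t'=\sum_{a\ne a^*}n_t(a)$. Factor $L_t=L_t^*L_t'$ into the contributions of $a^*$ and of the other actions. Let $\rho$ be the empirical distribution of the particles and put $Z_t=\int L_t\,d\rho$. The \emph{weight} of a set $V$ at time $t$ is
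\[
\Pr\{\theta_{t+1}\in V\mid\calF_t\}=Z_t^{-1}\int_VL_t\,d\rho.
\]

The upper bound rests on four estimates whose constants do not depend on $N$.

\begin{lemma}\label{lem:four}
Suppose Assumption~\ref{as:k} holds. Fix $\eta\in(0,1/4]$, $\lambda\in(0,1/2]$ and $\zeta,\delta>0$. There are $B$ and $Q$ such that, for every $N\ge Q$, with probability at least $1-\delta$, the following hold for all $t\ge1$ and $\theta\in\Theta$, where $\varepsilon=2(Q/N)^{2/k}$:
\begin{align}
L_t^*(\theta)&\le Bt^{4d+2}\exp\bigl(-n_t(a^*)h_{a^*}(\theta)\bigr),\label{eq:e1}\\
L_t'(\theta)&\le B\exp\Bigl(\zeta n_t'-\sum_{a\ne a^*}n_t(a)h_a^\lambda(\theta)\Bigr),\label{eq:e2}\\
\int L_t^*\,d\rho&\le Bt^{-k/2+\eta}\qquad\text{if }n_t(a^*)\ge t/2,\label{eq:e3}\\
Z_t&\ge B^{-1}t^{-k/2-\eta}\exp(-t\varepsilon-\zeta n_t').\label{eq:e4}
\end{align}
\end{lemma}

\begin{proof}
It suffices to make the failure probability of each estimate arbitrarily small. Lemma~\ref{lem:unif}(b) with parameter $1/2$, admitting only plays of $a^*$, gives \eqref{eq:e1}. The same lemma with parameter $\lambda$, admitting only the other plays, gives \eqref{eq:e2}, because a fixed power of $1+n_t'$ is at most a constant times $e^{\zeta n_t'}$.

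For \eqref{eq:e3}, let $V_t=\{\theta:h_{a^*}(\theta)\le t^{\eta/k-1}\}$. These sets decrease in $t$, and $\pi(V_t)\le Ct^{(\eta-k)/2}$. For each $j\ge0$, the process $\int_{V_{2^j}}L_t^*\,d\rho$ is a nonnegative supermartingale with initial mean $\pi(V_{2^j})$. So it ever exceeds $B'2^{j(\eta-k/2)}$ with probability at most $C2^{-j\eta/2}/B'$. The sum over $j$ is small when $B'$ is large. Taking $2^j\le t<2^{j+1}$ bounds the integral over $V_t$ as required. Outside $V_t$, \eqref{eq:e1} and $n_t(a^*)\ge t/2$ give $L_t^*\le Bt^{4d+2}\exp(-t^{\eta/k}/2)$, which is $O(t^{-k/2})$.

For \eqref{eq:e4}, Assumption~\ref{as:model}(c) gives a neighborhood $U$ of $\theta^*$ on which every $\chi_a$ is at most $\zeta$. Put $H_j=\{\theta\in U:\chi_{a^*}(\theta)\le2^{-j}\}$, so that $\pi(H_j)\ge c2^{-jk/2}$. Let $J$ be the largest integer with $2^{-J}\ge(Q/N)^{2/k}$. By Chebyshev's inequality,
\[
\Pr\{\rho(H_j)<\pi(H_j)/2\text{ for some }0\le j\le J\}\le\sum_{j=0}^J\frac{4}{N\pi(H_j)}=O(1/Q).
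\]
Condition on particles outside this event. For $0\le j\le J$, the process
\[
\exp\bigl(-2^{-j}n_t(a^*)-\zeta n_t'\bigr)\,\frac1{\rho(H_j)}\int_{H_j}L_t^{-1}\,d\rho
\]
is a supermartingale starting at one. Except with probability $O(1/B')$, it stays below $B'2^{j\eta}$ for all $t$ and all these $j$. Jensen's inequality then gives
\[
Z_t\ge\frac{\rho(H_j)^2}{\int_{H_j}L_t^{-1}\,d\rho}\ge\frac{c}{2B'}\,2^{-j(k/2+\eta)}\exp(-2^{-j}t-\zeta n_t').
\]
Take $j=\min\{J,\lfloor\log_2t\rfloor\}$. Then $2^j\le t$ and $2^{-j}t\le2+t\varepsilon$, which proves \eqref{eq:e4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pts}(a)]
Fix $\eta\in(0,1/4]$ and $\delta>0$, and take $\lambda,\gamma$ from Lemma~\ref{lem:path}. Put
\[
C_1=\frac{8d+k+10}{c_0},\qquad\zeta=\frac{\eta}{2mC_1},
\]
and take $B,Q,\varepsilon$ from Lemma~\ref{lem:four}. We assume that $N\ge Q$ is so large that $\varepsilon\le\min\{\gamma/8,1/(8mC_1)\}$. The estimates \eqref{eq:e1}--\eqref{eq:e4} at time $t$ are $\calF_t$-measurable, so they may be used to bound conditional probabilities for step $t+1$.

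\emph{Step 1: PTS starts well.} By consistency and Markov's inequality, there are arbitrarily large $t_1$ such that exact TS has $n'_{t_1}>t_1/(8m)$ with probability less than $\delta$. Fix such a $t_1$, independent of $N$, that also satisfies
\[
\sum_{t\ge t_1}2mB^3t^{-2}\le\delta,\qquad m(C_1\ln t+1)\le t/4\quad\text{for all }t\ge t_1.
\]
For any fixed history with positive likelihood under $\theta^*$, Assumptions~\ref{as:model} and~\ref{as:k} give $0<\int L_t\,d\pi<\infty$. By the strong law of large numbers, the action probabilities of PTS after that history converge almost surely to those of TS as $N\to\infty$. By bounded convergence, the law of the first $t_1$ actions converges too. Hence, for large $N$, PTS has $n'_{t_1}\le t_1/(8m)$ with probability at least $1-\delta$.

\emph{Step 2: PTS never drifts away.} Let $f(t)=t_1/(8m)+C_1(\ln t+t\varepsilon)$. Our choices ensure that $m(f(t)+1)\le t/2$ for $t\ge t_1$. We claim that, outside a further event of probability at most $\delta$,
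\begin{equation}\label{eq:noescape}
\max_{a\ne a^*}n_t(a)\le f(t)+1\qquad\text{for all }t\ge t_1.
\end{equation}
This holds at $t_1$ by Step 1. A first violation at time $t+1$ requires a play of some $a\ne a^*$ with $n_t(a)>f(t)$, while \eqref{eq:noescape} still holds at time $t$. In that situation $n_t(a^*)\ge t/2\ge f(t)$ and $2\zeta n_t'\le c_0(f(t)+1)/2$. By \eqref{eq:sep}, \eqref{eq:e1}, \eqref{eq:e2}, \eqref{eq:e4} and $h^\lambda\ge h$, the weight of $\Theta_a$ is at most
\[
B^3t^{4d+3+k/2}\exp\bigl(t\varepsilon+2\zeta n_t'-c_0f(t)\bigr)
\le2B^3t^{4d+3+k/2}\exp\bigl(t\varepsilon-c_0f(t)/2\bigr)\le2B^3t^{-2}.
\]
Summing over $a$ and $t\ge t_1$ proves the claim.

\emph{Step 3: the constant.} Below, $B_1$ and $B_2$ may depend on $t_1$ but not on $N$ or $t$. Under \eqref{eq:noescape} we have $n_t(a^*)\ge t/2$ and $2\zeta n_t'\le\eta(\ln t+t\varepsilon)+B_1$. By \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e4}, the weight of $\{h_{a^*}>\gamma\}$ is at most
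\[
B_2t^{4d+3+k/2}e^{2t\varepsilon-\gamma t/2}\le B_2t^{4d+3+k/2}e^{-\gamma t/4}.
\]
Put $u_t=(1+4\eta)\ln t+2t\varepsilon$, and consider the set of $\theta$ with $\sum_{a\ne a^*}n_t(a)h_a^\lambda(\theta)>u_t$. On this set, bound $L_t'$ by \eqref{eq:e2}, and then use \eqref{eq:e3} and \eqref{eq:e4}. The factors $t^{-k/2}$ cancel, so the weight of the set is at most
\[
B^3t^{2\eta}\exp(t\varepsilon+2\zeta n_t'-u_t)\le B_2t^{-1-\eta}.
\]
Both bounds are summable. Hence there is $t_2\ge t_1$, independent of $N$, such that outside a further event of probability at most $\delta$, no $\theta_{t+1}$ with $t\ge t_2$ lies in either set.

Lemma~\ref{lem:path} now applies, with $u=u_T$, to the suboptimal plays in steps $t_2+1,\dots,T$. With probability at least $1-4\delta$, for all $T$,
\[
\Reg_T\le t_2\max_a\Delta_a+(c^*+\eta)\bigl((1+4\eta)\ln T+2T\varepsilon+1/\lambda\bigr).
\]
Since $\eta$ and $\delta$ were arbitrary and $\varepsilon=2(Q/N)^{2/k}$, part (a) follows.
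\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pts}(b)]
Now put $\varepsilon=N^{-2/k}$. Choose $C_2\ge1$ and a neighborhood $U'$ of $\theta'$ on which $a^*$ is not optimal and every $\chi_a$ is at most $C_2$. The sets
\[
V=\{\theta\in U':\chi_{a^*}(\theta)\le\varepsilon\},\qquad H=\{\theta:A(\theta)=a^*,\ h_{a^*}(\theta)\le3\varepsilon\}
\]
are disjoint. There are constants $c,C>0$ with $\pi(V)\ge c/N$ and $\pi(H)\le C/N$. For large $N$, the probability that $V$ contains a particle and $H$ contains none is at least
\[
(1-\pi(H))^N\bigl(1-(1-\pi(V))^N\bigr)\ge e^{-2C}(1-e^{-c}).
\]
Condition on such a particle set, and let $\xi$ be a particle in $V$.

The processes $L_t(\theta^{(i)})^{1/2}\exp(n_t(a^*)h_{a^*}(\theta^{(i)})/2)$ and $L_t(\xi)^{-1}\exp(-n_t(a^*)\varepsilon-C_2n_t')$ are supermartingales starting at one. With probability at least $1/2$, the first $N$ of them always stay below $4N$ and the last always stays below $4$. When these bounds hold at time $t$, the weight of the particles that recommend $a^*$ is at most
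\[
64N^3\exp\bigl(-2n_t(a^*)\varepsilon+C_2n_t'\bigr).
\]
Let $\alpha=\varepsilon/(2C_2)\le1/2$. If $n_t'\le\alpha t$, this weight is at most $64N^3e^{-t\varepsilon/2}$. The sum of that bound over $t\ge t_0=(8+4/k)\varepsilon^{-1}\ln N$ is at most $256/N$.

So for large $N$, with conditional probability at least $1/4$, step $t+1$ is suboptimal whenever $t\ge t_0$ and $n_t'\le\alpha t$. On this event, $n_T'\ge\alpha T/2$ for every $T\ge2t_0$. Otherwise we would have $n_t'\le\alpha t$ throughout $[T/2,T]$, which forces $n_T'\ge\lfloor T/2\rfloor\ge\alpha T/2$. Multiplying by the smallest gap proves part (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
In case (a), $TN^{-2/k}=o(\ln T)$, so Theorem~\ref{thm:pts}(a) applies with $\eta/2$ and any $\delta$. In case (b), $TN^{-2/k}/\ln T\to\infty$ and $\ln N=O(\ln T)$. Hence $T\ge BN^{2/k}\ln N$ for large $T$, and Theorem~\ref{thm:pts}(b) applies.
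\end{proof}

\section{Proofs of Theorem~\ref{thm:capped} and Corollaries~\ref{cor:static} and~\ref{cor:two}}\label{app:capped}

\begin{proof}[Proof of Theorem~\ref{thm:capped}]
A step is admitted when its observation enters the buffer, so $\calL_t$ is proportional to $L_{t-1}$. Let $g_t=\Gamma_t\ln t$. For $t\ge3$ we have $|S_t|\le m(g_t+1)\le2mg_t$.

Fix $\eta\in(0,1/4]$, take $\lambda,\gamma$ from Lemma~\ref{lem:path}, and put
\[
\bar\kappa=\eta,\qquad\bar\Gamma=24/\gamma,\qquad\psi=\max_a\ln\E_ae^{\lambda_0G(Y)},\qquad C_G=(2m\psi+2)/\lambda_0.
\]
Choose $\bar r\le1/(8C_G)$ so small that, within distance $\bar r$ of $\theta^*$, Assumption~\ref{as:model}(c) applies and $A(\theta)=a^*$.

In Steps 1--3, $t$ is large and $\kappa$ stands for $\kappa_t$. By Assumption~\ref{as:cover}(c), each of $N_t$, $g_t$ and $\ln t$ is $t^{o(\kappa)}$. In particular $t^{-\kappa/4}\le(\ln t)^{-2}$ eventually, so $\sum_tt^{-1-\kappa_t/4}<\infty$.

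\emph{Step 1: accurate particles keep their weight.} The process
\[
\exp\Bigl(\lambda_0\sum_{s\le t\text{ admitted}}G(Y_s)-\psi|S_t|\Bigr)
\]
is a supermartingale. So, except with probability $t^{-2}$, the sum of $G(Y_s)$ over the admitted steps $s\le t$ is at most $C_Gg_t$. For $t/2<s\le t$, monotonicity and \eqref{eq:tuning} give $r_s\le\bar r\kappa/\Gamma_t$. By Assumption~\ref{as:model}(c), it follows that
\begin{equation}\label{eq:low}
\inf_{U_s}L_{s-1}\ge t^{-\kappa/8}\qquad(t/2<s\le t).
\end{equation}
Lemma~\ref{lem:unif}(a) with parameter $1$ shows that, except with probability $C(2mg_t)^dt^{-1-\kappa/2}\le t^{-1-\kappa/4}$,
\begin{equation}\label{eq:high}
\sup_\Theta L_{s-1}\le t^{1+\kappa/2}\qquad(t/2<s\le t).
\end{equation}

\emph{Step 2: the buffer fills with observations of $a^*$.} Let $E_s\in\calF_{s-1}$ be the event that \eqref{eq:low} and \eqref{eq:high} hold at index $s$. We have $(1-\kappa_s)(1+\kappa/2)\le1-\kappa/2$. So on $E_s$, Assumption~\ref{as:cover}(a) gives
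\[
\Pr\{A_s=a^*\mid\calF_{s-1}\}\ge\frac1{N_t}\cdot\frac{t^{-\kappa/8}}{N_t\,t^{1-\kappa/2}}\ge t^{-1+\kappa/4}=:p.
\]
Hence the product of $\exp(-\mathbf 1\{A_s=a^*\}+\tfrac p2\mathbf 1_{E_s})$ over $t/2<s<t$ has mean at most one. It has at least $t/3$ factors. By Markov's inequality, the probability that all these $E_s$ occur, and yet $a^*$ is played fewer than $g_t$ times in these steps, is at most
\[
\exp(g_t-t^{\kappa/4}/6)\le t^{-2}.
\]
Suppose $a^*$ is played at least $g_t$ times in these steps. Either all those plays are admitted, or one is refused at a step $s>t/2$. In the first case $S_{t-1}(a^*)\ge g_t$, and in the second $S_{t-1}(a^*)\ge g_s$. Together with \eqref{eq:low} and Assumption~\ref{as:cover}(b), this shows that
\begin{equation}\label{eq:full}
S_{t-1}(a^*)\ge\tfrac12\bar\Gamma\ln t\qquad\text{and}\qquad\max_{\calP_t}L_{t-1}\ge t^{-\kappa/8}
\end{equation}
hold except with a probability that is summable in $t$.

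\emph{Step 3: a crude bound.} Lemma~\ref{lem:unif}(a) with parameter $1/2$ shows that, except with probability $t^{-2}$,
\[
\ln L_{t-1}(\theta)\le5\ln t-\ip{S_{t-1},h(\theta)}\qquad\text{for all }\theta.
\]
When this and \eqref{eq:full} hold, a particle with $\ip{S_{t-1},h(\theta)}\ge12\ln t$ is drawn with probability at most $(t^{-6})^{1/2}$. There are at most $N_t\le t$ particles.

Call step $t$ \emph{regular} if $t$ exceeds a fixed threshold beyond which all the above estimates and \eqref{eq:tuning} apply, \eqref{eq:full} holds, and $\ip{S_{t-1},h(\theta_t)}<12\ln t$. We have shown that the expected total number of irregular steps is finite.

At a regular step, $h_{a^*}(\theta_t)<24/\bar\Gamma=\gamma$. If $A_t=a\ne a^*$, then \eqref{eq:sep} gives $h_a(\theta_t)\ge c_0/2$, and so
\[
S_{t-1}(a)<(24/c_0)\ln t\le g_t.
\]
Thus every regular suboptimal step is admitted. On every sample path, the number of such steps up to time $T$ is at most
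\begin{equation}\label{eq:crude}
m\bigl(1+(24/c_0)\ln T\bigr).
\end{equation}

\emph{Step 4: the constant.} By Lemma~\ref{lem:unif}(a), with probability tending to one as $T\to\infty$,
\[
\ln L_{t-1}(\theta)\le\eta\ln T-\ip{S_{t-1},h^\lambda(\theta)}\qquad\text{for all }t\le T\text{ and all }\theta.
\]
Put $u=(1+5\eta)\ln T$. Suppose this inequality and \eqref{eq:full} hold at a step $t\le T$ with $\kappa_t\le\eta$. Then a particle with $\ip{S_{t-1},h^\lambda(\theta)}>u$ is drawn with probability at most
\[
\bigl(T^{-1-4\eta}\,T^{\eta}\bigr)^{1-\eta}\le T^{-1-\eta}.
\]
The sum over particles and steps is at most $N_TT^{-\eta}$, which tends to zero.

Hence, with probability $1-o(1)$, every regular step $t\le T$ has $\ip{S_{t-1},h^\lambda(\theta_t)}\le u$. The earlier regular suboptimal steps are all counted in $S_{t-1}$, so Lemma~\ref{lem:path} applies to the list of regular suboptimal plays. On the remaining event we use \eqref{eq:crude}. Adding the irregular steps gives
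\[
\E[\Reg_T]\le(c^*+\eta)\bigl((1+5\eta)\ln T+1/\lambda\bigr)+o(\ln T)+O(1).
\]
Since $\eta$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
Let $N_t$ be the number of particles and let $r_t=\bar r\kappa/\Gamma$. A particle always lies in $U_t$, so Assumption~\ref{as:cover} and \eqref{eq:tuning} hold. For the last statement take $c=\pi(U_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Take $r_t=\Gamma_t^{-3}$ and $N_t=1+\ln t$. For every $\eta$, condition \eqref{eq:tuning} holds for all large $t$. Assumption~\ref{as:cover}(c) is immediate. For large $t$ we have $\pi(U_t)\ge\Gamma_t^{-3D}\ge1/N_t$, so the new draw at each step gives Assumption~\ref{as:cover}(a).

It remains to check Assumption~\ref{as:cover}(b). The last search up to step $t$ occurs at some step $s\in(t/2,t]$, because this interval contains a power of two. The buffer has not changed since, so $\calL_s=\calL_t$ and the likelihood of the survivor has not decreased. The event in Assumption~\ref{as:cover}(b) therefore requires that some search in $(t/2,t]$ drew no point of $U_t$. This has probability at most
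\[
t\exp\bigl(-\Gamma_t^{-3D}\ln^2(t/2)\bigr),
\]
which is summable. Further particles affect none of these arguments. Apply Theorem~\ref{thm:capped} and let $\eta\downarrow0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
(a) The observation spaces are finite. The observation probabilities are polynomials in $\theta$ and are positive on $(0,1)^K$. This gives Assumption~\ref{as:model}, and shows that every $\chi_a$ is bounded near any interior point. The prior condition of Corollary~\ref{cor:two} holds with $D=K+1$.

Under $a^*$, the observation consists of $k$ independent Bernoulli variables. Their mean vector $\phi(\theta)$ is $\theta_{a^*}$, $1-\prod_{i\in a^*}(1-\theta_i)$ or $(\theta_i)_{i\in a^*}$ in the three examples. Put $\phi^*=\phi(\theta^*)$. Since $h_{a^*}$ is at least the squared total variation distance,
\[
h_{a^*}\ge\max_i(\phi_i-\phi_i^*)^2,\qquad\text{and}\qquad\chi_{a^*}=\sum_i\ln\Bigl(1+\frac{(\phi_i-\phi_i^*)^2}{\phi_i(1-\phi_i)}\Bigr).
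\]
Under $\pi$, the vector $\phi$ is uniform in Examples~\ref{ex:bern} and~\ref{ex:semi}. In Example~\ref{ex:max} it has density $(-\ln(1-\phi))^{M-1}/(M-1)!$. In each case the density is bounded near $\phi^*$, which gives the upper bound in Assumption~\ref{as:k}.

The derivative of $\phi$ has rank $k$ at every interior point. By the implicit function theorem, every interior point with $\phi=\phi^*$ is $k$-thick. This applies to $\theta^*$. It also applies to the point $\theta'$ obtained from $\theta^*$ by raising one coordinate not used by $a^*$ to a value in $(\max_i\theta_i^*,1)$, and $a^*$ is not optimal for $\theta'$.

In Example~\ref{ex:bern}, exact TS with the uniform prior has expected regret $O(\ln T)$ \cite{AG}. In the other examples, consistency holds almost everywhere by the remark after Theorem~\ref{thm:pts}.

(b) Every $\theta\in\Lambda_a$ has $\theta_a\ge\theta^*_{a^*}$, so a feasible $x$ has $x_a\le1/\mathrm{kl}(\theta_a^*,\theta^*_{a^*})$. These values are jointly feasible: for action $a$, use $\theta^*$ with coordinate $a$ raised to $\theta^*_{a^*}$.

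(c) Identify actions with their indicator vectors, and let $\ell=-\ln(1-\bar\theta)$ and $H=1+M\ell$. For $\theta\in\Lambda_a$ put
\[
w_i=\ln\frac{1-\theta_i^*}{1-\theta_i}\in[-\ell,\infty],\qquad v_i=\min\{w_i,H\}.
\]
For each action $b$, either $b\cdot w=b\cdot v$ or $b\cdot w\ge b\cdot v\ge1$. Under $\theta$, action $b$ gives reward zero with probability $q_be^{-b\cdot w}$, where $q_b\ge e^{-M\ell}$ is the true probability. Pinsker's inequality and $|b\cdot v|\le MH$ give
\[
\KL_b(\theta)\ge2q_b^2(1-e^{-b\cdot v})^2\ge c\,(b\cdot v)^2,
\]
where $c>0$ depends only on $M$ and $\bar\theta$. Also $\mu_\theta(a)\ge\mu_{\theta^*}(a^*)$ gives $e^{-a\cdot w}\le1-\Delta$, and therefore $a\cdot v\ge\Delta$.

Let $x$ be feasible, with support $a_1\prec\dots\prec a_n$, and put $V_j=I/K+\sum_{i\le j}x_{a_i}a_ia_i^\top$. The vector $v$ associated with $a_j$ in Definition~\ref{def:c} satisfies $v^\top V_jv\le H^2+1/c$. By the Cauchy--Schwarz inequality, $a_j^\top V_j^{-1}a_j\ge\Delta^2/(H^2+1/c)$. On the other hand,
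\[
x_{a_j}a_j^\top V_j^{-1}a_j=1-\frac{\det V_{j-1}}{\det V_j}\le\ln\frac{\det V_j}{\det V_{j-1}}.
\]
Summing over $j$, and bounding the determinant by the trace, gives
\[
\frac{\Delta^2}{H^2+1/c}\,\|x\|_1\le\ln\det(KV_n)\le K\ln(1+M\|x\|_1).
\]
Hence $\|x\|_1\le CK\ln K$. All gaps are at most one, so the same bound holds for $c^*$.
\end{proof}

\end{document}
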